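# The Sample Complexity of Moment-Based Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax probability machine, like other moment-based methods of robust optimization, certifies a decision by a generalized Chebyshev inequality. The certificate presumes that the moments are known, but in practice they are replaced by sample averages. We determine the cost of this substitution for every moment problem, with no assumption on the data distribution. A moment problem is described by its convex cone of nonnegative certificates. We attach to this cone a dimension $d_N$ and prove that the worst-case relative optimism of the bounds computed from $N$ observations is $\sqrt{d_N/N}$, up to universal constants and an additive $O(1/\sqrt N)$. The characterization holds at every sample size and in infinite dimension, and it loses no logarithmic factor. If the cone has a self-concordant barrier, the barrier parameter gives an explicit bound with a sharp leading constant. For moments of order $2k\ge4$ in $n$ variables, it follows that sum-of-squares bounds need on the order of $n^k$ observations, while exact bounds need $n^{2k}$. We also obtain a distribution-free error bound for the kernel minimax probability machine that can be computed from the Gram matrix.

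**Keywords:** Chebyshev inequalities, moment problems, sample complexity, convex cones, self-concordant barriers, kernel methods

## 1 Introduction

Consider the task of bounding an expected loss when only some moments of the data distribution are given. The classical solution is to find a function $q$ that lies above the loss and whose expectation is determined by those moments. Optimizing over $q$ yields the inequalities of Marshall and Olkin (1960), Isii (1962) and Bertsimas and Popescu (2005). Lanckriet et al. (2002) turned this idea into a learning method. Their minimax probability machine (MPM) selects the hyperplane with the best such bound and reports the bound along with the classifier.

Once the moments are estimated, the reported number is no longer a guarantee. Lanckriet et al. observed test errors that exceeded it, and responded by placing the moments in an uncertainty region. Later work calibrated such regions under support or tail assumptions (Delage and Ye, 2010, Cousins and Shawe-Taylor, 2017). That approach cannot do without assumptions, because the moments of an arbitrary distribution cannot be estimated at any uniform rate. Yet freedom from distributional assumptions was the reason for using moments.

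In this paper we study the bounds directly, without asking that the sample moments be accurate. The question is which moment problems admit distribution-free plug-in bounds, and how much data they need. The answer depends on the cone $\mathcal K$ of admissible functions $q$ only through the numbers

$$
d_N=\sup_{M\le N}\ \sup_{x_1,\dots,x_M}\Big(\mathbf E\,\sup\Big\{\sum_{i=1}^M\varepsilon_i\,q(x_i)\ :\ q\in\mathcal K,\ \sum_{i=1}^M q(x_i)^2\le1\Big\}\Big)^2, \tag{1}
$$

where the $\varepsilon_i$ are independent uniform signs. For every distribution, with probability at least $1-\delta$, all nonnegative losses $\ell$ simultaneously satisfy

$$
\mathbf E\,\ell\ \le\ (\text{plug-in bound for }\ell)+C\sqrt{\frac{(d_N+\log(2/\delta))\;\mathbf E\,\ell^2}{N}} .
$$

For every cone and every $N$, the dependence on $d_N$ is necessary. Thus $d_N$ plays the role for moment bounds that the Vapnik–Chervonenkis dimension plays for empirical frequencies.

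One feature of this result is that nothing is assumed about the loss or about how it was chosen. It may be the error indicator of any classifier, or the violation of any chance constraint, fitted to the same data.

A second feature is a link with interior-point methods. The barrier parameter, which controls the number of iterations needed to optimize over a cone, also bounds the number of observations needed to trust the resulting certificate.

The remainder of the paper proceeds as follows. Section 2 states the characterization and relates it to earlier work, and Section 3 proves it. Section 4 derives explicit constants from barrier functions. Section 5 evaluates $d_N$ for specific moment problems, and Section 6 treats the kernel MPM.

## 2 Worst-Case Bounds from Sample Moments

Section 2.1 defines the quantity to be controlled, Section 2.2 states the main result, and Section 2.3 compares it with known bounds.

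### 2.1 Problem Definition

Let $\mathcal X$ be a measurable space, and let $\mathcal K$ be a convex cone of measurable functions $q:\mathcal X\to[0,\infty)$ with $0\in\mathcal K$. We call its elements *certificates*. Let $x_1,\dots,x_N$ be independent draws from a distribution $P$, with empirical distribution $P_N$. We write $Pq$ and $P_Nq$ for expectations. As is customary, the suprema below are assumed to be measurable.

The *plug-in bound* for a loss $\ell:\mathcal X\to[0,\infty)$ is

$$
B_N(\ell)=\inf\{P_Nq\ :\ q\in\mathcal K,\ q\ge\ell\}.
$$

Suppose that $\mathcal K$ consists of all nonnegative functions in the span of the constants and finitely many moment functions. Then $B_N(\ell)$ is the supremum of the expected loss over distributions with the observed moments, provided those moments are interior to the feasible set (Isii, 1962). The MPM corresponds to nonnegative quadratic polynomials. Smaller cones describe relaxations, such as those based on sums of squares (Lasserre, 2002).

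We measure the failure of the plug-in bounds by their *optimism*

$$
\Lambda_N=\sup\Big\{\frac{(P\ell-B_N(\ell))_+}{\sqrt{P\ell^2}}\ :\ \ell\ge0,\ \ 0<P\ell^2<\infty\Big\}.
$$

This is the smallest $\lambda\ge 0$ such that $P\ell\le B_N(\ell)+\lambda\sqrt{P\ell^2}$ for all these losses. It does not depend on the units in which losses are measured.

### 2.2 Main Result

Throughout, $f(g)=g/(1+g)$. Define

$$
V_N=\sup_{q\in\mathcal K}\{Pf(q)-P_Nq\},\qquad V_N'=\sup_{q\in\mathcal K,\ Pq<\infty}\{P_Nf(q)-Pq\}.
$$

Both lie in $[0,1]$. A first lemma reduces our problem to a bound on $V_N$.

**Lemma 1** *We have $\Lambda_N\le2\sqrt{V_N}$. Moreover, every loss with values in $[0,1]$ satisfies*

$$
\sqrt{P\ell}\le\sqrt{B_N(\ell)}+\sqrt{V_N}.
$$

**Proof of lemma:** If $q\ge\ell$ is a certificate and $t>0$, then

$$
Pf(t\ell)\le Pf(tq)\le tP_Nq+V_N .
$$

Since $f(g)\ge g-g^2$, this gives $P\ell-P_Nq\le tP\ell^2+V_N/t$. If $\ell\le1$, then $f(t\ell)\ge t\ell/(1+t)$, which gives $P\ell\le(1+t)P_Nq+(1+1/t)V_N$. Optimize over $t$ and $q$ in both cases. □

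We can now state the characterization.

**Theorem 2** *There is a universal constant $C$ such that the following holds for every cone $\mathcal K$ and every $N\ge1$, with $d_N$ given by (1).*

*(i) For every distribution $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\max(V_N,V_N')\le C\,\frac{d_N+\log(2/\delta)}{N}.
$$

*(ii) The worst-case optimism satisfies*

$$
\frac{\sqrt{d_N}-4}{8\sqrt N}\ \le\ \sup_P\,\mathbf E\,\Lambda_N\ \le\ C\sqrt{\frac{d_N+1}{N}} .
$$

*In particular, the expected optimism tends to zero uniformly in $P$ if and only if $d_N=o(N)$.*

The true moments need not exist. When they do, the bound on $V_N'$ shows that the sample moments can greatly overstate them only through a few observations.

**Corollary 3** *Suppose that every certificate is $P$-integrable. With probability at least $1-\delta$, one can delete at most $4C(d_N+\log(2/\delta))$ observations so that the remaining ones satisfy $\frac1N\sum_i q(x_i)\le4Pq$ for all $q\in\mathcal K$.*

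**Proof of corollary:** We use the identity

$$
f(g)=\min_{0\le w\le1}\{w^2g+(1-w)^2\}. \tag{2}
$$

Substitute it into the definition of $V'_N$. The resulting expression is affine in $q$, and convex and continuous in $w\in[0,1]^N$. By the minimax theorem (Sion, 1958), there is a $w$ such that

$$
\sum_iw_i^2q(x_i)+\sum_i(1-w_i)^2-NPq\le NV_N'\qquad\text{for all }q\in\mathcal K .
$$

Taking $q=0$ gives $\sum_i(1-w_i)^2\le NV_N'$. Scaling $q$ to infinity gives $\sum_iw_i^2q(x_i)\le NPq$. Delete the observations with $w_i<1/2$. □

### 2.3 Link with Earlier Generalization Bounds

Saw et al. (1984) and Stellato et al. (2017) proved distribution-free Chebyshev inequalities with estimated moments. Each concerns one prescribed event, the complement of an interval or of a sample Mahalanobis ellipsoid, and averages over the sample. Theorem 2 covers all losses at once, with high probability.

The normalization in $\Lambda_N$ is that of relative deviation bounds (Vapnik, 1998, Cortes et al., 2019). Applied directly to $\mathcal K$, those bounds involve its pseudo-dimension and a logarithm. For nonnegative quadratics on $\mathbb R^n$ the pseudo-dimension has order $n^2$, whereas $d_N=O(n)$. Definition (1) is a worst-case Rademacher version of the statistical dimension of Amelunxen et al. (2014). The quadratically penalized suprema in Section 3 are offset processes in the sense of Liang et al. (2015).

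For quadratic certificates, the closest results bound the smallest eigenvalue of a sample covariance matrix (Srivastava and Vershynin, 2013, Oliveira, 2013, Yaskov, 2014, Koltchinskii and Mendelson, 2015). Their strength depends on moment or small-ball constants of $P$. Distribution-free comparisons based on reweighting or deleting observations appear in Cohen et al. (2015) and Diakonikolas et al. (2020), with a logarithm of the dimension that comes from matrix concentration. Theorem 2 and Corollary 3 have no such factor and use no matrix structure.

## 3 Proof of the Characterization

The difficulty is that a certificate may be small on the sample and arbitrarily large elsewhere, while (1) controls only certificates of bounded Euclidean norm. Section 3.2 shows that certificates can be clipped at no cost. Section 3.3 uses convexity to control the part that was clipped off. Sections 3.4 and 3.5 complete the upper and lower bounds.

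### 3.1 Notation

Fix $N$ points of $\mathcal X$. Let $\mathcal C\subseteq\mathbb R_+^N$ be the convex cone of value vectors $g$ of certificates at these points. All suprema over $g$ are over $\mathcal C$. We write

$$
u_i=\min(g_i,1),\qquad v_i=(g_i-1)_+,\qquad d=d_N+1 .
$$

Sums with no stated range are over $[N]=\{1,\dots,N\}$.

A random variable $D$ is *controlled* if $\mathbf E\,e^{D/C}\le e^{Cd}$ for a universal constant $C$. By Jensen's inequality, $C$ may be increased. By the Cauchy–Schwarz inequality, the sum of two controlled variables is controlled. Hence so is any variable bounded above by a combination of a universal number of controlled variables with universal positive coefficients.

### 3.2 Clipping the Certificates

**Lemma 4** *Let $J\subseteq[N]$, and let $\psi:[0,1]\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$. Then*

$$
\mathbf E\exp\Big(\tfrac12\sup_g\sum_{i\in J}\big(\varepsilon_i\psi(u_i)-8u_i^2\big)\Big)\le e^{d}.
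$$

**Proof of lemma:** For $I\subseteq J$, let $W_I$ be the supremum of $\sum_{i\in I}\varepsilon_ig_i$ subject to $\sum_{i\in I}g_i^2\le1$. It is a convex 1-Lipschitz function of $\varepsilon$, and $(\mathbf EW_I)^2\le d$.

A convex 1-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al., 2013, Theorem 6.10, rescaled to $[-1,1]$). Since $W_I^2\le2d+2(W_I-\mathbf EW_I)_+^2$, we obtain

$$
\mathbf E\,e^{W_I^2/32}\le2e^{d/16}\le e^d .
$$

By homogeneity, $\sum_{i\in I}(\varepsilon_ig_i-8g_i^2)\le W_I^2/32$ for all $g$. We exponentiate this inequality and average it over all subsets $I$ of $J$. The left side factorizes, and so

$$
\mathbf E\sup_g\prod_{i\in J}\frac{1+\exp(\varepsilon_ig_i-8g_i^2)}2\le e^d .
$$

For every real $t$ we have $\log\frac{1+e^t}2\ge\max(t/2,-\log2)$. Use the first bound when $g_i\le1$ and the second when $g_i>1$. In both cases the logarithm of the $i$th factor is at least $(\varepsilon_iu_i-8u_i^2)/2$. This proves the lemma for $\psi(t)=t$.

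The general case follows from the contraction inequality (see Appendix A). For convex nondecreasing $G$,

$$
\mathbf E\,G\Big(\sup_g\sum_{i\in J}(\varepsilon_i\psi(u_i)-8u_i^2)\Big)\le\mathbf E\,G\Big(\sup_g\sum_{i\in J}(\varepsilon_iu_i-8u_i^2)\Big). \tag{3}
$$

We take $G(t)=e^{t/2}$. □

### 3.3 Controlling the Large Values

Split a subset of the points into two random halves. The next lemma shows that the large values of every certificate are accounted for by one half together with a small exceptional set.

**Lemma 5** *Fix $J\subseteq[N]$ and signs $(\varepsilon_i)_{i\in J}$. Let $S=\{i\in J:\varepsilon_i=-1\}$ and*

$$
D_\pm=\sup_g\sum_{i\in J}(\pm\varepsilon_iu_i-8u_i^2)\ \ge 0 .
$$

*There is a set $B\subseteq J$ with $|B|\le128D_+$ such that every $g\in\mathcal C$ satisfies*

$$
\sum_{i\in J}v_i\le35\sum_{i\in S\cup B}v_i+32\sum_iu_i^2+2(D_++D_-). \tag{4}
$$

**Proof of lemma:** We have $g_i=u_i+v_i$ and

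$$
8u_i^2+16v_i=\max_{0\le h\le16}\,(hg_i-h^2/32).
$$

The definition of $D_+$ therefore implies

$$
\sup_g\ \min_{h\in[0,16]^J}\ \sum_{i\in J}\big((\varepsilon_i-h_i)g_i+h_i^2/32\big)\le D_+ .
$$

The sum is affine in $g$, and convex and continuous in $h$. By the minimax theorem, a single $h$ works for all $g$. Taking $g=0$, and then scaling $g$ to infinity, gives

$$
\sum_{i\in J}h_i^2\le32D_+,\qquad\sum_{i\in J}\varepsilon_ig_i\le\sum_{i\in J}h_ig_i\quad\text{for all }g .
$$

Let $B=\{i\in J:h_i>1/2\}$, so that $|B|\le128D_+$. Using $h_iu_i\le h_i^2/32+8u_i^2$, we find

$$
\begin{aligned}
\sum_{J\setminus S}v_i-\sum_Sv_i&=\sum_J\varepsilon_ig_i-\sum_J\varepsilon_iu_i\\
&\le\sum_Jh_iv_i+\sum_Jh_iu_i+D_-+8\sum_Ju_i^2\\
&\le\frac12\sum_{J\setminus S}v_i+16\sum_{S\cup B}v_i+16\sum_Ju_i^2+D_++D_- .
\end{aligned}
$$

Solve for $\sum_{J\setminus S}v_i$ and add $\sum_Sv_i$ to obtain (4). □

The set $B$ resembles a compression set (Floyd and Warmuth, 1995), but a union bound over its possible values would cost a logarithm. We instead hide $B$ inside an independent random set, at a constant cost per element. A related device is used in the encoding argument of Alweiss et al. (2021).

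**Lemma 6** *Let $L\ge1$ and $y_i=\min(v_i,L)$. For $T\subseteq[N]$, define*

$$
\Gamma(T)=\sup_g\Big\{\frac1{16}\sum_iy_i-35\sum_{i\in T}v_i-32\sum_iu_i^2\Big\}.
$$

*If $T$ is a uniformly random subset of $[N]$, then $\Gamma(T)/L$ is controlled.*

**Proof of lemma:** Place each index independently in $S$, in $S'$, or in neither, with probabilities $1/8$, $1/8$ and $3/4$. Put $J=S\cup S'$. Let $R$ be an independent set containing each index independently with probability $1/3$. Then $T=J\cup R$ is uniformly distributed.

Assign the sign $-1$ to $S$ and $+1$ to $S'$. Given $J$, these signs are independent and uniform. Let $D_\pm$ and $B$ be as in Lemma 5, chosen as functions of $(S,S')$. By Lemma 4, the variables $D_+$, $D_-$ and $|B|$ are controlled.

For every $U\subseteq[N]$, fix a vector $g^U\in\mathcal C$ that attains the finite supremum $\Gamma(U)$ to within 1. Let $y^U$ be the corresponding vector $y$, and set

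$$
Y(U)=\sum_i\Big(\frac1{16}-\mathbf 1\{i\in J\}\Big)\frac{y_i^U}L .
$$

The set $T'=S\cup B\cup R$ is contained in $T$, and $\Gamma$ decreases as its argument grows. Applying (4) to $g^{T'}$, and using $y_i\le v_i$, gives

$$
\Gamma(T)\le\Gamma(T')\le1+L\,Y(T')+2(D_++D_-).
$$

It remains to show that $Y(T')$ is controlled.

First condition on $S$ and $R$, which fixes $y^{S\cup R}$. The indices in $S$ contribute nonpositive terms to $Y(S\cup R)$. The other indices belong to $J$ independently with probability $1/7$. For $t\in[0,1]$,

$$
1-\tfrac17(1-e^{-t})\le e^{-t/14}\le e^{-t/16}.
$$

Therefore $\mathbf E\,e^{Y(S\cup R)}\le1$.

Next condition on $S$ and $S'$, which fixes $B$ and the function $Y$. The law of $R\cup B$ is the law of $R$ conditioned on the event $B\subseteq R$, which has probability $3^{-|B|}$. Hence

$$
\mathbf E\big[3^{-|B|}e^{Y(T')}\big]=\mathbf E\big[\mathbf 1\{B\subseteq R\}\,e^{Y(S\cup R)}\big]\le1 .
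$$

Thus $Y(T')-|B|\log3$ is controlled. Since $|B|$ is controlled, so is $Y(T')$. □

### 3.4 The Upper Bound

**Lemma 7** *The following variable is controlled:*

$$
\Phi(\varepsilon)=\sup_g\Big\{\sum_{\varepsilon_i=1}f(g_i)-\sum_{\varepsilon_i=-1}g_i\Big\}.
$$

**Proof of lemma:** Fix a universal integer $k$ such that $\eta=32/k\le1/2052$. Put $L=2^k$ and $y_i=\min(v_i,L)$. Let

$$
\psi(t)=\min(t,1)-\tfrac14\min(t,1)^2 .
$$

This function is 1-Lipschitz and constant on $[1,\infty)$. For $0\le j<k$, apply Lemma 4 to the vectors $2^{-j}g$ and the function $t\mapsto2^{-j}\psi(2^jt)$. It shows that

$$
\sup_g\sum_i\Big(\varepsilon_i\psi(g_i)-8\cdot2^{-j}\min(g_i,2^j)^2\Big)
$$

is controlled.

Averaging over $j$ makes the penalty small. Indeed, $\sum_{j<k}2^{-j}\min(g_i,2^j)^2$ is at most $2g_i^2$ when $g_i\le1$. When $g_i>1$, it is at most $4g_i$, by summing two geometric series, and also at most $L$. In either case it is at most $4(u_i^2+y_i)$. Consequently

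$$
\sup_g\sum_i\big(\varepsilon_i\psi(g_i)-\eta u_i^2-\eta y_i\big)
$$

is controlled.

Add to this $16\eta\,\Gamma(T)$ with $T=\{i:\varepsilon_i=-1\}$, which is controlled by Lemma 6. At a common $g$, the terms in $y_i$ cancel. Since $513\eta\le1/4$ and $560\eta\le1$, the variable

$$
\sup_g\Big\{\sum_i\big(\varepsilon_i\psi(g_i)-\tfrac14u_i^2\big)-\sum_{i\in T}v_i\Big\}
=\sup_g\Big\{\sum_{i\notin T}\big(u_i-\tfrac12u_i^2\big)-\sum_{i\in T}g_i\Big\}
$$

is controlled. Finally, $u_i-u_i^2/2\ge f(2g_i)/2$, so this variable is at least $\Phi/2$. □

**Proof of Theorem 2, upper bounds:** Draw a second independent sample $x_1',\dots,x_N'$, and let

$$
Z=\sup_{q\in\mathcal K}\sum_i\big(f(q(x_i'))-q(x_i)\big).
$$

Exchanging $x_i$ and $x_i'$ whenever $\varepsilon_i=-1$ preserves the law of $Z$. After the exchange, $Z$ is at most $\Phi_{x'}(\varepsilon)+\Phi_x(-\varepsilon)$, where the subscript indicates the points used to define $\mathcal C$. By Lemma 7, applied conditionally on both samples, $Z$ is controlled.

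We have $NV_N\le\mathbf E[Z\mid x]$. Likewise $NV_N'\le\mathbf E[Z\mid x']$, when $V_N'$ is computed from the second sample. By Jensen's inequality, $NV_N$ and $NV'_N$ are controlled. Markov's inequality gives (i). Jensen's inequality and Lemma 1 give the upper bound in (ii). □

### 3.5 The Lower Bound

**Proof of Theorem 2, lower bound:** Fix a list of $M\le N$ points, and let $\mathcal C\subseteq\mathbb R^M_+$ be the corresponding cone. The function

$$
h(y)=\sup\{y^Tg\ :\ g\in\mathcal C,\ \|g\|_2\le1\}
$$

is nonnegative, sublinear and 1-Lipschitz. Put $\omega=\mathbf E\,h(\varepsilon)$.

Let $P$ be uniform on the list. Let $c^{(j)}\in\mathbb R^M$ be the vector of counts after $j$ draws, and put

$$
e(j)=\mathbf E\,h\big(\tfrac jM\mathbf 1-c^{(j)}\big).
$$

Taking certificates themselves as losses shows that

$$
\mathbf E\,\Lambda_N\ge\frac{\sqrt M}N\,e(N). \tag{5}
$$

The argument of $h$ in $e(j)$ is a sum of $j$ independent, identically distributed, centered vectors. So $e$ is nondecreasing and subadditive, and $e(j)\le(1+j/N)\,e(N)$.

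Now use a Poisson number $N'$ of draws, with mean $N$. The counts $c_i$ are then independent Poisson variables with mean $\mu=N/M\ge1$. The variables $\xi_i=(\mu-c_i)/\sqrt\mu$ have mean 0, variance 1 and fourth moment at most 4. By Hölder's inequality, $\mathbf E|\xi_i|\ge1/2$.

Let $m$ be a median of $\xi_i$. Let $\varepsilon_i$ be the sign of $\xi_i-m$, with ties broken at random so that $\varepsilon_i$ is uniform. Then

$$
\mathbf E[\xi_i\mid\varepsilon_i]=\gamma\varepsilon_i,\qquad\text{where }\gamma=\mathbf E|\xi_i-m| .
$$

Since $|m|\le\gamma$, we have $\mathbf E|\xi_i|\le2\gamma$, and so $\gamma\ge1/4$. Jensen's inequality gives $\mathbf E\,h(\xi)\ge\omega/4$.

The distance between $\sqrt\mu\,\xi$ and $\frac{N'}M\mathbf 1-c$ is $|N-N'|/\sqrt M$, whose expectation is at most $\sqrt\mu$. Therefore

$$
2e(N)\ge\mathbf E\,e(N')\ge\sqrt\mu\,(\omega/4-1).
$$

By (5), $\mathbf E\,\Lambda_N\ge(\omega-4)/(8\sqrt N)$. Taking the supremum over lists completes the proof. □

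## 4 Explicit Constants from Barrier Functions

The constant produced by Section 3 is far too large for numerical use. This section gives a separate argument for finite-dimensional cones, with small explicit constants. Section 4.1 states the result, Section 4.2 introduces an auxiliary convex problem, and Section 4.3 completes the proof.

### 4.1 Result

Let $K$ be a closed, pointed convex cone with nonempty interior in a Euclidean space, and let $K^*$ be its dual cone. Suppose that

$$
\mathcal K=\{\langle z(\cdot),Q\rangle:Q\in K\}
$$

for a measurable map $z:\mathcal X\to K^*$. Let $F$ be a self-concordant barrier for $K$ with $F(tQ)=F(Q)-\vartheta\log t$. We use the following standard facts (Nesterov and Nemirovskii, 1994):

- $F$ is strictly convex and tends to infinity at the boundary of $K$.
- $-\nabla F(Q)\in K^*$ and $\langle-\nabla F(Q),Q\rangle=\vartheta$.
- The ellipsoid $\{Q+U:\nabla^2F(Q)[U,U]\le1\}$ lies in $K$.

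The last fact gives $\langle s,U\rangle^2\le\langle s,Q\rangle^2\,\nabla^2F(Q)[U,U]$ for $s\in K^*$. In other words,

$$
F+\log\langle s,\cdot\rangle\ \text{ is convex for every }s\in K^*\setminus\{0\}. \tag{6}
$$

For positive semidefinite matrices of order $m$, one can take $F=-\log\det$ and $\vartheta=m$. Every cone of dimension $m$ has such a barrier with $\vartheta\le m$ (Hildebrand, 2014), so any finite list of moment functions on any support is covered.

**Theorem 8** *For every distribution $P$ and every $N\ge 1$,*

$$
\mathbf E\,V_N\le\frac{(\sqrt\vartheta+1/2)^2}N .
$$

*For every $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sqrt{NV_N}\le\sqrt{\frac{\theta\,\vartheta}{1-e^{-\theta}}}+\sqrt{\frac{\log(1/\delta)}{1-e^{-\theta}}+\frac14}\ .
$$

*Moreover, $\sqrt{d_N}\le16\sqrt\vartheta+12$.*

Barrier potentials were used for matrix sparsification by Batson et al. (2012), for sample covariance matrices by Srivastava and Vershynin (2013), and for sparsification in other cones by Saunderson (2025). Here the barrier serves to select a reweighting of $P$ that is stable when an observation is added.

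### 4.2 An Auxiliary Optimization Problem

For $b\in K^*$, define

$$
V(b)=\sup_{Q\in K}\{Pf(\langle z,Q\rangle)-\langle b,Q\rangle\}.
$$

Then $V_N=V(\bar z)$, where $\bar z=P_Nz$. The function $V$ is convex and does not increase when an element of $K^*$ is added to $b$. For $r\in K^*$, the value $V(b+tr)$ increases to $V(b)$ as $t\downarrow0$.

Fix $\theta>0$, and put

$$
H=1-e^{-\theta},\qquad c=\theta/H,\qquad w_Q=\frac1{1+c\langle z,Q\rangle}.
$$

For $k>0$ and $b\in\operatorname{int}K^*$, let $Q(k,b)$ minimize

$$
F(Q)+\langle b,Q\rangle-\frac kc\,P(1-w_Q) \tag{7}
$$

over $\operatorname{int}K$. The last term, with its sign, is convex and bounded. The objective is thus strictly convex, and it tends to infinity at the boundary and as $\|Q\|\to\infty$. So the minimizer exists and is unique.

Locally in the interior of $K$, $\|z\|$ is bounded by a multiple of $\langle z,Q\rangle$, and hence $w_Q^2z$ is bounded. We may therefore differentiate under $P$. At the minimizer,

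$$
b-k\,P[w_Q^2z]=-\nabla F(Q)\in K^*. \tag{8}
$$

**Lemma 9** *Let $Q=Q(k,b)$ and $w=w_Q$. Then:*

*(a) $P(1-w)^2\ge V(b/k)$.*

*(b) $\langle b,Q\rangle=\vartheta+(k/c)\,P[w(1-w)]$.*

*(c) For fixed $b$, the quantity $P(1-w)$ is nondecreasing in $k$.*

*(d) For $s\in K^*$, we have $\langle s,Q(k,b+s)\rangle\ge f(\langle s,Q\rangle)$.*

**Proof of lemma:** By (2) and (8), every $Q'\in K$ satisfies

$$
Pf(\langle z,Q'\rangle)\le P(1-w)^2+\langle b/k,Q'\rangle,
$$

which is (a). For (b), pair (8) with $Q$ and use $cw^2\langle z,Q\rangle=w(1-w)$. For (c), add the two inequalities expressing optimality in (7) at two values of $k$.

For (d), assume $s\ne0$. Put $Q'=Q(k,b+s)$, $g=\langle s,Q\rangle$ and $g'=\langle s,Q'\rangle$. By (6), the objective (7) plus $\log\langle s,\cdot\rangle$ is convex. Its gradients at $Q$ and $Q'$ are $s/g$ and $s/g'-s$. Monotonicity of the gradient gives

$$
(1+1/g-1/g')(g-g')\ge0 .
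$$

This rules out $g'<g/(1+g)$. □

### 4.3 Averaging over the Order of the Sample

The next lemma includes a regularization term $r$, which is needed in Section 6.

**Lemma 10** *Let $r\in\operatorname{int}K^*$, $p\in(0,1)$ and $L=N-\lceil pN\rceil+1$. With $D=\vartheta$,*

$$
\mathbf E\exp\Big\{L\Big(H\,V(\bar z+r)-\frac{\theta D}{pN}\Big)-\frac H4\Big\}\le1 . \tag{9}
$$

*For the positive semidefinite cone, (9) also holds with $D=\mathbf{Tr}\,\bar z(\bar z+r)^{-1}$.*

**Proof of lemma:** Write $m=\lceil pN\rceil$, $z_i=z(x_i)$ and $b_k=pNr+z_1+\dots+z_k$. For $m\le k\le N$, let

$$
Q_k=Q(k,b_k),\qquad Q_k^-=Q(k,b_{k-1}),
$$

with associated weight functions $w_k$ and $w_k^-$. Define

$$
A=\sum_{k=m}^N\Big(H\,P(1-w_k^-)-\theta f(\langle z_k,Q_k^-\rangle)\Big).
$$

For $g\ge0$ we have the elementary inequality (see Appendix B)

$$
1-e^{-\theta f(g)}\ge H\,\frac{cg}{1+cg}. \tag{10}
$$

Since $Q_k^-$ depends only on $x_1,\dots,x_{k-1}$, it follows that

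$$
\mathbf E\big[e^{-\theta f(\langle z_k,Q_k^-\rangle)}\mid x_1,\dots,x_{k-1}\big]\le1-HP(1-w_k^-)\le e^{-HP(1-w_k^-)} .
$$

Hence $\mathbf E\,e^A\le1$. Let $\operatorname{Av}$ denote the average over all orderings of a fixed sample. By exchangeability and Jensen's inequality, $\mathbf E\,e^{\operatorname{Av}A}\le1$. We show that $\operatorname{Av}A$ is at least the exponent in (9).

We first claim that

$$
\operatorname{Av}\,\frac{\vartheta-pN\langle r,Q_k\rangle}k\le\frac D{pN}. \tag{11}
$$

For $D=\vartheta$, this holds because $k\ge pN$. In the semidefinite case, (8) gives $Q_k\succeq b_k^{-1}$. The function $b\mapsto\mathbf{Tr}(rb^{-1})$ is convex, and $\operatorname{Av}b_k=k\bar z+pNr$. The left side of (11) is therefore at most $\mathbf{Tr}\,\bar z(k\bar z+pNr)^{-1}$, which is at most $D/(pN)$.

Now $Q_k$ is a symmetric function of the first $k$ observations. Parts (d) and (b) of Lemma 9, together with (11), give

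$$
\begin{aligned}
\theta\operatorname{Av}f(\langle z_k,Q_k^-\rangle)&\le\theta\operatorname{Av}\langle z_k,Q_k\rangle=\frac\theta k\operatorname{Av}\langle b_k-pNr,Q_k\rangle\\
&\le\frac{\theta D}{pN}+H\operatorname{Av}P[w_k(1-w_k)] .
\end{aligned}
$$

For $m\le k<N$, parts (c) and (a) give

$$
P(1-w_{k+1}^-)-P[w_k(1-w_k)]\ge P(1-w_k)^2\ge V(b_k/k).
$$

The two unpaired terms satisfy $P(1-w_m^-)\ge V(b_{m-1}/m)$ and $P[w_N(1-w_N)]\le1/4$. Altogether,

$$
\operatorname{Av}A\ge H\operatorname{Av}\Big(V(b_{m-1}/m)+\sum_{k=m}^{N-1}V(b_k/k)\Big)-\frac H4-\frac{L\theta D}{pN}.
$$

Each of the $L$ arguments of $V$ has an average that is at most $\bar z+r$ in the order of $K^*$. Convexity and monotonicity of $V$ complete the proof. □

**Proof of Theorem 8:** We have $L>(1-p)N$. By Markov's inequality, (9) implies that with probability at least $1-\delta$,

$$
N\,V(\bar z+r)\le\frac{\theta D}{Hp}+\frac1{1-p}\Big(\frac{\log(1/\delta)}H+\frac14\Big). \tag{12}
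$$

Take $D=\vartheta$, minimize the right side over $p$, and let $r$ decrease to zero along a ray. This gives the probability bound.

By Jensen's inequality, (9) also implies

$$
N\,\mathbf EV_N\le\frac{\theta\vartheta}{Hp}+\frac1{4(1-p)} .
$$

Let $\theta\downarrow0$ and minimize over $p$ to get the expectation bound. Finally, Lemma 1 and Theorem 2(ii) give $(\sqrt{d_N}-4)/8\le2\sqrt\vartheta+1$. □

**Remark.** The coefficient of $\vartheta$ in the expectation bound is sharp. Let $P$ be uniform on $[m]\times[M]$, and let $\mathcal K$ be generated by the functions $q_j(i,t)=\mathbf 1\{i=j\}R^t$. Here $\vartheta=m$. Let $t_j$ be the largest value of $t$ observed with $i=j$, or 0 if there is none. As $R\to\infty$, the certificate $\sum_jR^{-t_j-1/2}q_j$ shows that $V_N\ge P\{(i,t):t>t_i\}-o(1)$. As $M\to\infty$, the expectation of this probability tends to $m\big(1-(1-1/m)^{N+1}\big)/(N+1)$, which is asymptotic to $m/N$.

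## 5 Specific Moment Problems

In this section we evaluate $d_N$ for polynomial moments, and then for an infinite-dimensional cone.

### 5.1 Polynomial Moments

**Corollary 11** *For each cone in the following table, $\frac14\min(N,M)\le d_N\le C\min(N,M')$, with $C$ universal.*

| Certificates | $M$ | $M'$ |
|---|---|---|
| Quadratics nonnegative on $\mathbb R^n$ | $n+1$ | $n+1$ |
| Quadratics nonnegative on $\mathcal X=\mathbb R_+^n$ | $\binom n2$ | $\binom{n+2}2$ |
| Sums of squares of degree at most $2k$ on $\mathbb R^n$ | $\binom{n+k}k$ | $\binom{n+k}k$ |
| Polynomials of degree at most $2k$ nonnegative on $\mathbb R^n$, $k\ge2$ | $\binom n{2k}$ | $\binom{n+2k}{2k}$ |

**Proof of corollary:** The bound $d_N\le N$ is immediate from (1). The bounds in terms of $M'$ follow from Theorem 8. In rows 1 and 3, certificates are represented by positive semidefinite matrices of order $M'$. In rows 2 and 4, the cone has dimension $M'$.

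For the lower bounds, it suffices to find $M$ points at which the value vectors of certificates are dense in $\mathbb R^M_+$. On any $m\le\min(M,N)$ of these points, the inner supremum in (1) is the square root of the number of positive signs. Its expectation is at least $\sqrt m/2$.

In rows 1 and 3, take an interpolation set for polynomials of degree at most $k$ (with $k=1$ in row 1), and square the Lagrange polynomials. In row 2, take the points $e_i+e_j$ and the monomials $x_ix_j$ for $i<j$.

In row 4, take the indicator vectors of the sets $T\subseteq[n]$ of size $2k$, and the monomials $x_T=\prod_{i\in T}x_i$. The polynomial

$$
s(x)=(1+\|x\|_2^2)^{k-2}\sum_{i=1}^n(x_i^2-x_i)^2
$$

has degree $2k$ and vanishes exactly on $\{0,1\}^n$. Outside a compact set, it is at least a positive multiple of $\|x\|_2^{2k}$. For every $\eta>0$, the function $x_T+\eta$ is positive near $\{0,1\}^n$. Hence $x_T+\eta+\lambda s$ is nonnegative on $\mathbb R^n$ for large $\lambda$. As $\eta\to0$, its value vector tends to a coordinate vector. □

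By Theorem 2, for fixed $k$ and large $n$, the sample size needed for a fixed small optimism has order $n$, $n^2$, $n^k$ and $n^{2k}$ in the four cases. So exploiting support information can square the amount of data required. So can passing from the sum-of-squares relaxation to the exact bound. Rows 2 and 4 are also the cases in which Bertsimas and Popescu (2005) showed exact bounds to be NP-hard to compute.

### 5.2 Monotone Certificates

Let $\mathcal K$ consist of the nonnegative nonincreasing functions on $\mathbb R$. These are the certificates for first-order stochastic dominance.

The monotone cone in $\mathbb R^M$ has statistical dimension $\sum_{j\le M}1/j$ (Amelunxen et al., 2014). Comparing signs with Gaussian variables gives $d_N\le\frac\pi2(1+\log N)$.

For a lower bound, let $m=\lfloor\log_2(N+1)\rfloor$. Take consecutive blocks of $2^j$ distinct points, for $0\le j<m$, and let $\sigma_j$ be the sign of the sum of the $\varepsilon_i$ in block $j$. Assign to that block the value $2^{-j/2}(1+\sigma_j/6)$. The resulting vector is nonincreasing and has norm at most $\frac76\sqrt m$. By Khintchine's inequality, its expected inner product with $\varepsilon$ is at least $m/(6\sqrt2)$. Hence $d_N\ge m/98$.

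For large $N$, the worst-case optimism therefore has exact order $\sqrt{(\log N)/N}$. A logarithm is necessary for this cone, and absent for those of Section 5.1.

## 6 Kernelization

We now return to the MPM. In an infinite-dimensional Hilbert space, nonnegative quadratics have $d_N\ge N/4$ by Corollary 11. Their plug-in bounds are thus not uniformly valid without regularization. Lanckriet et al. (2002) regularize by adding $\rho I$ to each covariance. We show that this modification yields a distribution-free guarantee.

Let $\varphi$ be a measurable map from $\mathcal X$ to a separable Hilbert space. Consider $N$ observations from one class, with distribution $P$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance of their features, both normalized by $1/N$. For a fixed $\rho>0$, put

$$
D_\rho=1+\mathbf{Tr}\,\hat\Sigma(\hat\Sigma+\rho I)^{-1}=1+\mathbf{Tr}\,\mathbf G(\mathbf G+N\rho I)^{-1},
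$$

where $\mathbf G$ is the centered Gram matrix.

**Theorem 12** *With probability at least $1-\delta$, every $a\ne0$, $b\in\mathbb R$ and $\kappa>0$ with*

$$
\langle a,\hat\mu\rangle-b\ge\kappa\sqrt{\langle a,(\hat\Sigma+\rho I)a\rangle} \tag{13}
$$

*satisfy*

$$
\sqrt{P\{\langle a,\varphi(x)\rangle\le b\}}\le\frac1{\sqrt{1+\kappa^2}}+2\sqrt{\frac{D_\rho+\log(1/\delta)}N}.
$$

Constraint (13) is the one that the regularized MPM imposes on a class, and $1/(1+\kappa^2)$ is the error bound that it reports. The second class is handled by reversing signs. The kernel need not be bounded, and no uncertainty region for the mean is required.

**Proof of theorem:** For $q=(a_0+\langle a,\varphi\rangle)^2$, define

$$
V^\rho=\sup_{a_0,a}\{Pf(q)-P_Nq-\rho\|a\|^2\}.
$$

First suppose that the feature space has finite dimension. Take $z=(1,\varphi)(1,\varphi)^T$ and $r=\operatorname{diag}(\tau,\rho I)$ with $\tau>0$. The quantity $\mathbf{Tr}\,\bar z(\bar z+r)^{-1}$ is at most its value at $\tau=0$, which equals $D_\rho$ by the Schur complement formula. Apply (12) with $\theta=1$ and $p=1/2$, and let $\tau\downarrow0$. Since $D_\rho\ge1$, we obtain, with probability at least $1-\delta$,

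$$
V^\rho\le\frac{4(D_\rho+\log(1/\delta))}N . \tag{14}
$$

In infinite dimension, restrict $a$ to the span of the first $j$ vectors of an orthonormal basis. This amounts to projecting $\varphi$, which decreases $\mathbf G$ in the semidefinite order and hence decreases $D_\rho$. By dominated convergence, the restricted suprema increase to $V^\rho$. So (14) holds in general.

Given (13), put $m=\langle a,\hat\mu\rangle-b$, $s^2=\langle a,(\hat\Sigma+\rho I)a\rangle$ and $t=m/(m^2+s^2)$. The certificate

$$
q=\big(1-t(\langle a,\varphi\rangle-b)\big)^2
$$

is at least 1 on the error event, and

$$
P_Nq+\rho\|ta\|^2=(1-tm)^2+t^2s^2=\frac{s^2}{m^2+s^2}\le\frac1{1+\kappa^2}.
$$

The regularization term scales linearly with $q$. The proof of Lemma 1 therefore applies with $V^\rho$ in place of $V_N$, and gives the result. □

## 7 Conclusions

Moment-based bounds have usually been justified by showing that the estimated moments are close to the true ones, which requires assumptions on the distribution. We have shown that the bounds can be justified without this step. For every convex cone of certificates and every sample size, the dimension $d_N$ determines their worst-case optimism, up to universal constants and an additive $O(1/\sqrt N)$. A barrier for the cone makes the guarantee explicit.

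Several questions remain. The constant in Theorem 2 is very large, and a proof with a moderate constant would be useful for cones that have no good barrier. The lower bound in that theorem uses general nonnegative losses, so the correction needed for indicator losses alone, or for a single optimized hyperplane, may be smaller. Finally, the proofs rely on independent sampling, and we do not know the corresponding characterization for dependent data.

## A Proof of Expression (3)

The argument is that of Ledoux and Talagrand (1991, Theorem 4.12), which simplifies for nonnegative coordinates. We replace $\psi(u_i)$ by $u_i$ one index at a time.

Condition on the other signs, and let $a(g)$ collect all terms except $\varepsilon_i\psi(u_i)$. Define

$$
m_\pm=\sup_g\,(a(g)\pm\psi(u_i)),\qquad M_\pm=\sup_g\,(a(g)\pm u_i).
$$

Since $|\psi(u_i)|\le u_i$, each of $m_+$, $m_-$ and $M_-$ is at most $M_+$. The Lipschitz property gives

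$$
m_++m_-\le\sup_{g,g'}\big(a(g)+a(g')+|u_i-u_i'|\big)=M_++M_- .
$$

Thus $(m_+,m_-)$ is weakly majorized by $(M_+,M_-)$. For convex nondecreasing $G$, it follows that $G(m_+)+G(m_-)\le G(M_+)+G(M_-)$. Iterating over $i\in J$ proves (3).

## B Proof of Expression (10)

We may assume $g>0$. The function $\chi(t)=1/(1-e^{-t})-1/t$ is increasing on $(0,\infty)$, because

$$
\chi'(t)=\frac1{t^2}-\frac1{4\sinh^2(t/2)}>0 .
$$

Since $f(g)<1$, we have $\chi(\theta f(g))\le\chi(\theta)$. Using $1/f(g)=1+1/g$, this becomes

$$
\frac1{1-e^{-\theta f(g)}}\le\frac1H+\frac1{\theta g}=\frac{1+cg}{Hcg}.
$$

Taking reciprocals proves (10).
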